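# Asynchronous Policy Iteration without Initial Conditions: Which Schedules Converge

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which cyclic schedules make asynchronous policy iteration converge on every Markov decision problem from every starting point. A schedule prescribes the order in which blocks of states are evaluated and improved. The answer has two parts: 1) A schedule converges for all discount factors if and only if every evaluation uses a policy that was computed either immediately beforehand or at least one full sweep earlier. 2) Every other schedule has an exact critical discount factor, the reciprocal of a spectral radius that can be read off from the schedule. Convergence is guaranteed below this value, and it fails at and above it on a deterministic problem with two actions. In particular, $m$ in-place evaluation sweeps alternating with greedy improvement always converge if and only if $\gamma+\gamma^m\le1$. We also obtain the exact worst-case error of every finite schedule, and show that the sharp threshold for arbitrarily ordered single-action improvements is $1/|A|$.

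**Keywords:** Markov Decision Problems, Asynchronous Policy Iteration, Update Schedules, Critical Discount Factor.

## 1 Introduction

Dynamic programming methods for Markovian decision processes (MDPs) are assembled from two operations: evaluating the current policy and improving it. Puterman and Shin [6] showed that the two can be mixed in any proportion, given a suitable initial value function. Williams and Baird [11] let them act on individual states in any order. They proved convergence under an initial condition and gave examples that cycle without it. Singh and Gullapalli [8] wrote the standard algorithms as sequences of these local operators. They weakened the initial condition to $V_0\le V^*$ by making evaluation *single-sided*, so that values never decrease.

When are such precautions needed? Asynchronous value iteration needs none [1], and neither does synchronous modified policy iteration [3, 7]. Suitable random orderings converge with probability one [9, 11]. Bertsekas and Yu [2] obtained convergence for all orderings and starting points by changing the algorithm and storing a second value function. Recent convergence results and counterexamples for optimistic policy iteration [4, 5] concern Monte Carlo evaluation with diminishing step sizes. For the unmodified algorithm on a prescribed schedule, we know of sufficient conditions and individual counterexamples, but of no characterization.

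In this paper we give one for all cyclic schedules, in the usual setting where each processor is responsible for a block of states. The schedules that always converge turn out to be exactly the mixtures of the two classical cases above. For every other schedule we find the discount factor at which convergence breaks down.

## 2 Markovian Decision Processes

An MDP has finite sets $X$ of states and $A$ of actions, payoffs $R^a(x)$, transition probabilities $P^a(x,y)$, and a discount factor $0<\gamma<1$. For $V:X\to\mathbb R$, let

$$Q^V(x,a)=R^a(x)+\gamma\sum_{y\in X}P^a(x,y)V(y).$$

The optimal value function $V^*$ is the unique solution of $V(x)=\max_aQ^V(x,a)$. An action is *greedy* for $V$ at $x$ if it maximizes $Q^V(x,\cdot)$, and *optimal* if it is greedy for $V^*$. We call $e=V^*-V$ the *error* of $V$.

## 3 Asynchronous Policy Iteration

### 3.1 Block Update Operators

Let $X$ be partitioned into blocks $X_1,\dots,X_k$. We allow empty blocks, since an isolated absorbing state could be added to each. The algorithm maintains a pair $(V,\pi)$ and has two kinds of operators:

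1. The evaluation operator $B_i$ replaces $V(x)$ by $Q^V(x,\pi(x))$, simultaneously for all $x\in X_i$.
2. The improvement operator $L_i$ replaces $\pi(x)$ by an action greedy for $V$, for all $x\in X_i$. Ties are broken arbitrarily.

For blocks of one state these are the operators $B_x$ and $L_x$ of [8]. A *schedule* is a sequence of operators, which we write from left to right in order of execution.

We call the evaluations *steps* and number them $0,1,2,\dots$. Step $t$ evaluates block $i_t$ and turns $V_t$ into $V_{t+1}$. An improvement executed between steps $u-1$ and $u$ reads $V_u$, and is said to occur at *time* $u$. We write

- $\ell_i(u)$ for the last step of block $i$ strictly before $u$;
- $\lambda(t)$ for the time of the last improvement of block $i_t$ before step $t$.

The *age* of step $t$ is $t-\lambda(t)$. It counts the evaluations performed since the policy used at that step was computed.

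### 3.2 Cyclic Schedules and Their Branching Rate

A *cycle* is a finite sequence that contains every $B_i$ and every $L_i$ and is repeated forever. We extend it periodically into the past, so that $i_t$, $\ell_i$ and $\lambda$ are defined on all integers. Let $p$ be the number of steps in the cycle. The *sweep length* $q$ is the least period of the sequence $(i_t)$, and it divides $p$. For example:

- Asynchronous value iteration is any product of pairs $L_iB_i$. All ages are $0$.
- Synchronous modified policy iteration is $L_1B_1^m$, with one block. Here $q=1$.
- Gauss-Seidel iteration with improvement inside the first sweep is $L_1B_1\cdots L_kB_k(B_1\cdots B_k)^{m-1}$. All ages are multiples of $q=k$.
- The order-$m$ Gauss-Seidel algorithm listed in [8] is $L_1\cdots L_k(B_1\cdots B_k)^m$. Here $q=k$, and the ages are $0,1,\dots,mk-1$.

A cycle is *safe at $\gamma$* if $V_t\to V^*$ for every MDP with discount factor $\gamma$, every partition into $k$ blocks, every $(V_0,\pi_0)$, and every way of breaking ties.

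Safety will be decided by a finite combinatorial object. A *window* is an interval of integers $[\alpha,\beta)$ with $1\le\beta-\alpha\le q$. A *move* from this window chooses a block $i$ that has a step in it, and sets

$$s=\ell_i(\alpha),\qquad t=\ell_i(\beta).$$

Periodicity gives $\alpha-q\le s<\alpha\le t<\beta$ and $t-s\le q$. The move then produces new windows in one of two ways:

1. An *uncut* move produces $[s,t)$.
2. A *cut* move, available when $s<\lambda(t)<t$, produces both $[s,\lambda(t))$ and $[\lambda(t),t)$.

Up to translation by multiples of $p$ there are $pq$ windows. Choosing one move from each gives a $pq\times pq$ matrix $M$, in which $M(I,J)$ counts the copies of $J$ produced from $I$. The *branching rate* $\rho$ of the cycle is the largest spectral radius of any such matrix. All row sums are $1$ or $2$, so $1\le\rho\le2$.

For a nonnegative vector $z$ indexed by the $pq$ windows, define

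$$(Fz)(I)=\max_{\text{moves from }I}\ \sum_{J\text{ produced}}z(J).$$

### 3.3 Convergence Results

The analysis follows the decreases in value, which are precisely what a single-sided update suppresses. For $\alpha\le\beta$ define the *drop*

$$d(\alpha,\beta)=\max\Big\{0,\ \max_x\big(V_\alpha(x)-V_\beta(x)\big)\Big\}.$$

The first lemma is a local form of the Bellman residual inequality used for the synchronous algorithm [3, 7]. It holds for any schedule.

**Lemma 1:** Let $0\le s<t$ be steps of the block containing $x$, and let $c=\max(s,\lambda(t))$. Then

$$V_{s+1}(x)-V_{t+1}(x)\le\gamma\,[\,d(s,c)+d(c,t)\,].$$

**Proof:** Let $a$ and $b$ be the actions used at $x$ in steps $s$ and $t$. If $\lambda(t)\le s$, then $a=b$. Otherwise $b$ is greedy for $V_c$. In both cases $Q^{V_c}(x,a)\le Q^{V_c}(x,b)$. Hence the left side is at most

$$\big[Q^{V_s}(x,a)-Q^{V_c}(x,a)\big]+\big[Q^{V_c}(x,b)-Q^{V_t}(x,b)\big],$$

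and the payoffs cancel within each bracket. Q.E.D.

**Lemma 2:** If a run of a cycle satisfies $\sum_td(t,t+1)<\infty$, then $V_t\to V^*$ and the policy is eventually always optimal.

**Proof:** The values are bounded by $\max(\|V_0\|_\infty,\|R\|_\infty/(1-\gamma))$. The sequence $V_t(x)+\sum_{u<t}d(u,u+1)$ is therefore bounded and non-decreasing, so $V_t$ has a limit. For $x$ in block $i_t$,

$$\big|V_{t+1}(x)-\max_aQ^{V_{\lambda(t)}}(x,a)\big|\le\gamma\|V_t-V_{\lambda(t)}\|_\infty\to0.$$

Thus the limit is $V^*$. Since $X$ and $A$ are finite, actions greedy for a function close enough to $V^*$ are optimal. Q.E.D.

**Theorem 1:** A cycle is safe at $\gamma$ if and only if $\gamma\rho<1$. More precisely:

*a*) If $\gamma\rho<1$, then in every run $V_t\to V^*$ and the policy is eventually always optimal.

*b*) If $\gamma\rho\ge1$, there are a deterministic MDP with two actions and $3pq$ states, and an initial pair with $V_0\le V^*$, such that $V_t$ does not converge and suboptimal actions are selected infinitely often, however ties are broken. The same run results if each evaluation is carried out one state at a time in a suitable periodic order.

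**Proof:** The details are in Appendix A. The idea is that Lemma 1 traces a drop back to drops over earlier windows, and a stale policy lets two of them add up. Going back one move multiplies the number of contributions by about $\rho$ and discounts each by $\gamma$. For the converse we build an MDP whose states are the windows themselves, and in which all these contributions do add up.

The condition $\gamma\rho<1$ is the feasibility of a linear program in $pq$ variables (Lemma 3). For rational $\gamma$ it can therefore be tested in polynomial time. Whether $\rho=1$ can be seen by inspection.

**Theorem 2:** The following are equivalent for a cycle.

*a*) It is safe at every $\gamma<1$.

*b*) No step has age strictly between $0$ and $q$.

*c*) The first evaluation of a block after an improvement of that block has age $0$, and so does every evaluation of a block that is evaluated more than once per sweep.

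**Proof:** See Appendix A. The main point is that any window can be stretched to a full sweep by uncut moves. A single forbidden age can therefore be exploited again and again.

Thus each block must either perform value iteration, or be evaluated exactly once per sweep and take up new policies only when they are fresh.

Even a slight departure is unsafe. Consider $L_1B_1B_1L_2B_2$, which is value iteration on two blocks with one extra evaluation. In computing $\rho$ one may cut whenever possible (see the remark in Appendix A). After two moves only the windows $I=[0,1)$, $J=[1,3)$ and $G=[2,5)$ remain, with moves

$$I\to J,\qquad J\to I\ \text{ or }\ G,\qquad G\to G\ \text{ or }\ \{I,J\}.$$

Hence $\rho^3=\rho+1$. This cycle is safe exactly when $\gamma^2+\gamma^3<1$, that is, for $\gamma<0.7548\ldots$

**Corollary 1:** Consider the Gauss-Seidel cycle $L_1\cdots L_k(B_1\cdots B_k)^m$.

*a*) It is safe at $\gamma$ if and only if $\gamma^m+\gamma^{m+1}+\dots+\gamma^{m+k-1}<1$.

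*b*) With one state per block, it converges on all finite MDPs with discount factor $\gamma$, from all initial pairs, if and only if $\gamma+\gamma^m\le1$.

The proof is in Appendix B. Part (b) requires $m\ge22$ sweeps when $\gamma=0.9$, and $m\ge459$ when $\gamma=0.99$. By Theorem 2, moving the improvements inside the first sweep makes every $m$ safe.

### 3.4 General Schedules

The same recursion is exact in finite time, with no periodicity. Consider any schedule that begins by improving every block. Here we set $\ell_i(u)=-1$ if block $i$ has no step in $[0,u)$.

Let $D(\alpha,\alpha)=0$. For $-1\le\alpha<\beta$, let $D(\alpha,\beta)=\max_iD_i$, where, with $s=\ell_i(\alpha)$ and $t=\ell_i(\beta)$,

$$D_i=\begin{cases}\gamma\,[D(s,c)+D(c,t)],\quad c=\max(s,\lambda(t)),&\text{if }s<t,\\ 1&\text{if }s=t\text{ and }\alpha=-1,\\ 0&\text{otherwise.}\end{cases}$$

The recursion terminates because $t<\beta$.

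**Theorem 3:** For every $T\ge0$, the supremum of $\|V^*-V_T\|_\infty$ over all MDPs with discount factor $\gamma$, all partitions, and all initial pairs with $V^*-1\le V_0\le V^*$ equals $D(-1,T)$. It is approached by deterministic MDPs with two actions, however ties are broken.

For example, the schedule $L_1B_1^m$ has $D(u,u+1)=\gamma^{u+1}$ and $D(rm,rm+j)=\gamma^{rm}(\gamma+\dots+\gamma^j)$ for $j\le m$. Induction on $r$ then gives $\gamma^r+\gamma^{r+1}+\dots+\gamma^{rm}$ as its exact worst-case error after $r$ rounds.

Finally, consider the single-action operator $L_x^a$ of [8, 11]. It *offers* action $a$ to state $x$, which adopts it if $Q^V(x,a)>Q^V(x,\pi(x))$. Call a sequence of operators $B_x$ and $L_x^a$ *fair* if each of them appears infinitely often. Several changes of policy can now contribute to one drop.

**Theorem 4:** Fix $|A|\ge2$ and $\gamma$. Every fair sequence converges to $V^*$, on every MDP and from every initial pair, if and only if $\gamma<1/|A|$. For $\gamma\ge1/|A|$ there is a deterministic counterexample with $2|A|$ states and $V_0\le V^*$.

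Theorems 3 and 4 are proved in Appendix C.

## 4 Discussion

The existence of cycling examples is due to Williams and Baird [11], and we claim no novelty for the safety of $\gamma<1/2$ under greedy improvement. The contribution here is the exact boundary for every cycle. It clarifies the role of single-sided updates in two ways:

1. All our counterexamples start with $V_0\le V^*$, where the single-sided algorithm of [8] converges. So on that set of starting points, the ordinary evaluation operator can replace the single-sided one exactly when $\gamma\rho<1$. In that case no initial condition is needed at all.
2. The finer asynchrony of single-action improvement has a price. As the number of actions grows, the range of discount factors that need no safeguard shrinks to nothing.

The necessity statements in Theorems 1 and 2 allow the MDP to place several states in a block. If the block sizes are fixed in advance, $\gamma\rho<1$ remains sufficient, but we do not claim that it is necessary. For single-action improvement we have found the threshold over all schedules, but not that of each individual schedule. Communication delays and sampled transitions are not treated.

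## A. Proof of Theorems 1 and 2

The first lemma is a standard fact about families of nonnegative matrices whose rows are chosen independently (cf. Veinott [10]).

**Lemma 3:** $\gamma\rho<1$ if and only if some $z\ge0$ satisfies $z\ge\mathbf 1+\gamma Fz$.

**Proof:** Such a $z$ is positive and satisfies $\gamma Mz<z$ in every coordinate for every $M$. Hence $\gamma\rho<1$.

Conversely, let $\gamma\rho<1$ and put $z_M=\sum_{r\ge0}(\gamma M)^r\mathbf 1$. Choose $M$ to maximize the sum of the entries of $z_M$, and choose $M'$ with $M'z_M=Fz_M$. Then

$$z_{M'}-z_M=\sum_{r\ge0}(\gamma M')^r\,\gamma\,(Fz_M-Mz_M).$$

All terms are nonnegative, so maximality forces $Fz_M=Mz_M$. Thus $z_M=\mathbf 1+\gamma Fz_M$. Q.E.D.

**Proof of Theorem 1(a):** By Lemma 3 there are $z>0$ and $0<\theta<1$ with $\gamma Fz\le\theta^{2q}z$. We claim that

$$d(\alpha,\beta)\le C\theta^\beta z([\alpha,\beta))$$

for every window with $\alpha\ge0$. Choose $C$ so that this holds when $\beta\le2q$, and proceed by induction on $\beta$.

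Let $\beta>2q$ and $x\in X_i$. If block $i$ has no step in the window, then $V_\alpha(x)=V_\beta(x)$. Otherwise $V_\alpha(x)-V_\beta(x)=V_{s+1}(x)-V_{t+1}(x)$, where $s=\ell_i(\alpha)\ge\beta-2q$ and $t=\ell_i(\beta)$.

Take the move with block $i$ that cuts if it can. By Lemma 1, the difference is at most $\gamma$ times the sum of the drops over the windows produced. Their right ends lie between $\beta-2q$ and $\beta-1$. So the difference is at most

$$\gamma\,C\theta^{\beta-2q}(Fz)([\alpha,\beta))\le C\theta^\beta z([\alpha,\beta)).$$

This proves the claim, and Lemma 2 applies. Q.E.D.

**Lemma 4:** From any window, every window of length $q$ can be reached, modulo $p$, by uncut moves.

**Proof:** Let $n_i$ be the number of steps of block $i$ in a sweep. Call $[s,t)$ an *$(i,c)$-window* if $s$ and $t$ are steps of block $i$ and the window contains $c$ steps of that block.

An uncut move with block $i$, from a window containing $c\ge1$ steps of that block, produces an $(i,c)$-window. Each further such move shifts both ends back to the preceding step of block $i$. So if one $(i,c)$-window is reachable, all of them are.

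Let $f\in(0,1]$ be the largest value of $c/n_i$ over reachable types $(i,c)$, and take any type attaining it. Modulo $q$ there are $n_i$ windows of this type, and they cover each residue exactly $c$ times. On average they therefore contain $fn_j$ steps of block $j$. None contains more, since a move with block $j$ would then contradict the choice of $f$. Hence each contains exactly $fn_j$ steps of block $j$, for every $j$.

It follows that these windows have length $fq$. It also follows that every type $(j,fn_j)$ is reachable and attains $f$, so its windows have length $fq$ too. Every step $t$ is the left end of such a window, and therefore $i_{t+fq}=i_t$. Since $q$ is the least period, $f=1$. The $(j,n_j)$-windows, over all $j$, are exactly the windows of length $q$. Q.E.D.

**Lemma 5:** There is a strictly positive $z$ with $Fz\ge\rho z$.

**Proof:** The Perron-Frobenius theorem, applied to a matrix attaining $\rho$, gives a nonzero $w\ge0$ with $Fw\ge\rho w$.

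Call a vector *monotone* if its value does not decrease when a window is extended to the left. Such an extension keeps every move available, leaves $t$ unchanged, and can only decrease $s$. Hence $F$ maps monotone vectors to monotone vectors.

Let $\bar w$ be the least monotone vector above $w$. It is positive on some window of length $q$. The vector $F\bar w$ is monotone and at least $\rho w$, so $F\bar w\ge\rho\bar w$. Since $F$ is order-preserving and positively homogeneous, $F^{r+1}\bar w\ge\rho F^r\bar w$ for all $r$. In particular, positive entries stay positive. By Lemma 4, $F^r\bar w$ is strictly positive for large $r$, and we take it as $z$. Q.E.D.

We now describe the counterexamples. Let $K\ge2p$ be a multiple of $p$. A *pulse system* is a finite nonempty set of states. Each state $x$ has a block, two steps $s_x<t_x\le s_x+q$ of that block, and a weight $z_x>0$. A state $y$ of block $i$ *fits* the window $[\alpha,\beta)$ if

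$$(\ell_i(\alpha),\ell_i(\beta))=(s_y+jK,\ t_y+jK)\quad\text{for some integer }j.$$

Each state $x$ must be of one of two kinds:

1. A *relay* has one successor $y$, which fits $[s_x,t_x)$, and $z_x\le\gamma z_y$.
2. A *switch* has $s_x<c_x<t_x$, where $c_x=\lambda(t_x)$. It has a successor $y$ that fits $[s_x,c_x)$ and a successor $y'$ that fits $[c_x,t_x)$, and $z_x\le\gamma(z_y+z_{y'})$.

A pulse system defines a deterministic MDP. At a relay both actions lead to $y$ with payoff $0$. At a switch, action 1 leads to $y$ with payoff $0$, and action 2 leads to $y'$ with payoff $-\gamma z_y$. Thus $V^*=0$, and action 2 is suboptimal at every switch. A state of largest weight cannot be a relay, so there is at least one switch.

**Lemma 6:** The MDP of a pulse system has an initial pair with $V_0\le V^*$ from which the following hold for every $x$, with all times read modulo $K$:

(i) Step $t_x$ gives $x$ an error greater than $z_x$.

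(ii) Every step of its block in $[t_x+p,\ s_x+K]$ gives $x$ error $0$.

(iii) If $x$ is a switch, an improvement at time $c_x$ selects action 2.

(iv) If $x$ is a switch, an improvement at a time in $[c_x+p,\ s_x+K]$ selects action 1.

In particular, the values do not converge, and a suboptimal action is selected infinitely often.

**Proof:** Regard $V_0(x)$ and $\pi_0(x)$ as the results of the last evaluation and the last improvement of the block of $x$ in the periodic past. The times in (i) and (ii) are disjoint modulo $K$, as are those in (iii) and (iv). We can therefore choose initial errors in $\{0,2z_x\}$ and initial actions that agree with all four statements. Errors remain nonnegative because no payoff is positive.

We argue by induction over the operators executed. Suppose $y$ fits $[\alpha,\beta)$. Statements (i) and (ii) for earlier steps show that at the current time $u$,

$$e_u(y)>z_y\ \text{ if }u\equiv\beta,\qquad e_u(y)=0\ \text{ if }u\in[\beta+p,\ \alpha+K]\pmod K.\tag{1}$$

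The second case includes $u\equiv\alpha$, because $\beta-\alpha\le p$ and $K\ge2p$.

A relay receives error $\gamma e_t(y)$ at step $t$, so (i) and (ii) follow directly from (1).

A switch that is improved at time $u$ selects the smaller of

$$\gamma e_u(y)\quad\text{(action 1)},\qquad\gamma z_y+\gamma e_u(y')\quad\text{(action 2)}.$$

If $u\equiv c_x$, then $e_u(y)>z_y$ and $e_u(y')=0$, so action 2 wins strictly. If $u\in[c_x+p,s_x+K]$, then $e_u(y)=0$, so action 1 wins strictly. This gives (iii) and (iv).

At a step $t\equiv t_x$ the switch holds action 2, by (iii). It receives error $\gamma z_y+\gamma e_t(y')>\gamma(z_y+z_{y'})\ge z_x$, which is (i).

At a step $t\in[t_x+p,s_x+K]$ of its block we have $c_x+p\le\lambda(t)\le t$. So the switch holds action 1, by (iv), and $e_t(y)=0$, by (1). This is (ii). Q.E.D.

**Proof of Theorem 1(b):** Take $z$ from Lemma 5, so that $z\le\gamma Fz$. Let $K=3p$, and create one state for each window $I$ modulo $K$, with weight $z(I)$.

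Choose a move attaining $(Fz)(I)$, and give the state the block and the steps $s,t$ of that move. The state then fits $I$. Its successors are the states of the windows produced. It is a switch if the move cuts, and a relay otherwise. This is a pulse system with $3pq$ states, and Lemma 6 applies.

It remains to carry out step $t$ one state at a time. Call a state $x$ of block $i_t$ *active* if, after translating $(s_x,t_x)$ by a multiple of $K$, we have $s_x<t\le t_x+p$. By (ii), the other states of the block have error $0$ both before and after the step. Update those first, and then the active states in decreasing order of their translated $t_x$.

These values of $t_x$ lie in $[t-p,t+q)$. If $y$ is a successor of an active state $x$, then some translate of $t_y$ lies in $[t_x-q,t_x)$. The interval $[t-p-q,t+q)$ has length at most $K$, so it contains no other translate of $t_y$. Hence, if $y$ is active, it is updated after $x$. Every state thus reads the same values as in the simultaneous update. The order depends only on $t$ modulo $K$. Q.E.D.

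**Remark:** Let $\rho'\le\rho$ be the branching rate when every available cut is compulsory. The proof of part (a) uses only such moves, so it gives safety whenever $\gamma\rho'<1$. If $\rho'<\rho$, this contradicts part (b) at $\gamma=1/\rho$. Hence $\rho'=\rho$.

**Proof of Theorem 2:** A cut requires $t-q\le s<\lambda(t)<t$, and hence an age strictly between $0$ and $q$. If (b) holds, there are no cuts and all row sums are $1$. So $\rho=1$, and Theorem 1 gives (a).

Suppose instead that step $t$ has such an age. The window $I_0=[t+1-q,t+1)$ then has a cut move with block $i_t$. By Lemma 4, every window reaches $I_0$ in fewer than $pq$ uncut moves. Let $M$ cut at $I_0$ and follow shortest routes to $I_0$ elsewhere. Then $M^{pq}\mathbf 1\ge2\cdot\mathbf 1$, so $\rho\ge2^{1/(pq)}>1$, and (a) fails by Theorem 1.

If (c) holds, every age is a multiple of $q$, which gives (b). Conversely, assume (b). The first evaluation of a block after an improvement has age less than $q$, and hence age $0$. If the block is evaluated more than once per sweep, its consecutive steps are less than $q$ apart. A step of age $0$ is then followed by a step of that block with age less than $q$, and hence $0$. By induction and periodicity all its ages are $0$. Q.E.D.

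## B. Proof of Corollary 1

Here $q=k$ and $p=mk$. Round $g$ consists of the steps $gp,\dots,(g+1)p-1$, divided into sweeps $0,\dots,m-1$. All its steps have $\lambda(t)=gp$. Put

$$\kappa_h=\gamma^m+\dots+\gamma^{m+h-1},$$

which increases strictly to $\gamma^m/(1-\gamma)$ as $h\to\infty$.

*Sufficiency.* A window contains at most one step of each block, so its drop is the largest of its one-step drops. Let $Z_g$ be the largest one-step drop in the last sweep of round $g$, and apply Lemma 1 with $s=t-k$.

By induction on $j$, the drop at the $j$th step of round $g+1$ is at most $(\gamma+\dots+\gamma^j)Z_g$ for $1\le j\le k$. In later sweeps there is no cut. Induction along such a sweep bounds each drop by $\gamma$ times the largest drop of the preceding sweep.

Thus $Z_{g+1}\le\kappa_kZ_g$, and the drops are summable when $\kappa_k<1$. Lemma 2 gives convergence. If $\gamma+\gamma^m\le1$, then $\kappa_k<1$ for every $k$.

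*Necessity.* We construct pulse systems with $s_x=t_x-q$. A state $y$ then fits a window exactly when the window contains $t_y$ modulo $K$.

Group $g$ consists of states $x_{g,1},\dots,x_{g,h}$ and $y_{g,1},\dots,y_{g,m-1}$. Write $y_{g,0}=x_{g,h}$, and call $o_g=y_{g,m-1}$ the output of the group. The step $t_x$ of each state lies in round $g$: in sweep $0$ for $x_{g,j}$, and in sweep $r$ for $y_{g,r}$. The successors are as follows:

- $x_{g,1}$ is a relay to $o_{g-1}$.
- $x_{g,j}$, for $j\ge2$, is a switch with first successor $o_{g-1}$ and second successor $x_{g,j-1}$.
- $y_{g,r}$, for $r\ge1$, is a relay to $y_{g,r-1}$.

If the weight conditions in the group hold with equality, the weight of $o_g$ is $\kappa_h$ times that of $o_{g-1}$.

For (a), suppose $\kappa_k\ge1$. Take $h=k$, $K=2p$, and two groups indexed modulo 2. Put $x_{g,j}$ in block $j$ and every $y_{g,r}$ in block $k$. Each output has its step at the very end of its round, and the step of $y_{g,r-1}$ is the left end of the window of $y_{g,r}$. So all successors fit. Give the outputs weight $1$, and define the other weights by equality. The remaining condition, at the outputs, is $1\le\kappa_k$. Lemma 6 applies.

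For (b), suppose $\gamma+\gamma^m>1$. Choose $h$ with $\kappa_h>1$, and then $N\ge2$ with $\gamma\kappa_h^N\ge1$. Take groups $1,\dots,N$ and one further state $o_0$, a relay to $o_N$ whose step lies in the last sweep of round $0$. Each state is its own block, and $K=Np$.

A sweep visits the groups in the order $N,N-1,\dots,1$, and then $o_0$. Within group $g$ the order is

$$y_{g,m-1},\dots,y_{g,1},\ x_{g,1},\dots,x_{g,h}.$$

Every successor either comes later in this order and has its step in the preceding sweep, or comes earlier and has its step in the same sweep, modulo $K$. So all successors fit. Give $o_0$ weight $1$, and define the other weights by equality. The remaining condition, at $o_0$, is $1\le\gamma\kappa_h^N$. Lemma 6 applies again. Q.E.D.

## C. Proof of Theorems 3 and 4

**Proof of Theorem 3:** *Upper bound.* Evaluation preserves $V\le V^*$. Put $V_{-1}=V^*$. We show that $d(\alpha,\beta)\le D(\alpha,\beta)$ by induction on $\beta$. Let $\alpha<\beta$, $x\in X_i$, $s=\ell_i(\alpha)$ and $t=\ell_i(\beta)$.

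- If $s=t$, then $V_\alpha(x)-V_\beta(x)$ is $0$ when $\alpha\ge0$, and at most $1$ when $\alpha=-1$.
- If $0\le s<t$, apply Lemma 1.
- If $s=-1<t$, then $V_\alpha(x)\le V^*(x)=Q^{V_{-1}}(x,a)$ for an optimal action $a$. Since $\lambda(t)\ge0$, the proof of Lemma 1 applies with this $a$.

*Lower bound.* All MDPs below are deterministic, have nonpositive payoffs, and have an action of payoff $0$ in every state. Hence $V^*=0$. Initial errors lie in $[0,1]$.

We claim that for $-1\le\alpha\le\beta$ with $\beta\ge0$, and for every $\varepsilon>0$, some such MDP has a state $x$ satisfying

$$e_u(x)=0\ \text{ for }0\le u\le\alpha,\qquad e_\beta(x)\ge D(\alpha,\beta)-\varepsilon.$$

The case $(\alpha,\beta)=(-1,T)$ proves the theorem. We use induction on $\beta$.

If $D(\alpha,\beta)=0$, take an absorbing state with error $0$. If the maximum is attained in the second case of the definition of $D_i$, take an absorbing state in block $i$ with initial error $1$.

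Otherwise $D(\alpha,\beta)=\gamma[D(s,c)+D(c,t)]$ for some block $i$, and $0\le c\le t<\beta$. Take disjoint MDPs with states $y$ and $y'$ that satisfy the claim for $(s,c)$ and $(c,t)$, with a small tolerance $\eta\le\varepsilon/3$. Add a state $x$ to block $i$ with initial error $0$.

If $D(s,c)=0$, let both actions of $x$ lead to $y'$ with payoff $0$. Steps up to $s$ give $x$ error $0$, and step $t$ gives it $\gamma e_t(y')$, as required.

If $D(s,c)>0$, then $c=\lambda(t)$. Take $2\eta<D(s,c)$. Let action 1 lead to $y$ with payoff $0$, and let action 2 lead to $y'$ with payoff $-\gamma(D(s,c)-2\eta)$. At times up to $s$ the error of $y$ is $0$. Action 1 then wins strictly, and the error of $x$ stays $0$ through time $\alpha$. At time $c$ we have $e_c(y)\ge D(s,c)-\eta$ and $e_c(y')=0$, so action 2 wins strictly. Step $t$ then gives $x$ an error of at least $D(\alpha,\beta)-3\eta$. Q.E.D.

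**Proof of Theorem 4:** Write $n=|A|$.

*Sufficiency.* The values are bounded. An evaluation of $x$ leaves $V(x)-V^*(x)$ at most $\gamma$ times the previous maximum of $V-V^*$. By fairness, the upper limit of this maximum is at most $0$. Let $E\ge0$ be the upper limit of $\max_xe(x)$, and fix $\varepsilon>0$. From some point on, $-\varepsilon\le e\le E+\varepsilon$.

Fix $x$, and put $g(a)=V^*(x)-Q^{V^*}(x,a)$ and $\Delta=\gamma(E+2\varepsilon)$. From that point on,

$$Q^V(x,b)\ge Q^V(x,a)\quad\text{implies}\quad g(b)\le g(a)+\Delta.$$

Wait until an optimal action is offered to $x$. List that action, followed by the successive actions that $x$ holds after the offer. Along this list $g$ starts at $0$ and rises by at most $\Delta$ at a time. It takes at most $n$ values, so its running maximum rises at most $n-1$ times. Hence $g\le(n-1)\Delta$ throughout.

Every later evaluation therefore gives $x$ an error of at most $(n-1)\Delta+\gamma(E+\varepsilon)$. Letting $\varepsilon\to0$ yields $E\le n\gamma E$. So $E=0$ when $\gamma<1/n$.

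*Necessity.* Let $\gamma\ge1/n$. The states are the integers modulo $2n$. Action $j\in\{0,\dots,n-1\}$ leads from $x$ to $x-n+j$ with payoff $-j\gamma$, so $V^*=0$. Round $t$ of the schedule has three parts:

1. Offer action $0$ to the states $t-1$ and $t+n-1$.
2. For $j=1,\dots,n-1$, offer action $j$ to the states $t-j$ and $t+n-j$.
3. Evaluate state $t+n$, and then state $t$.

This sequence is fair. Choose the initial pair so that the following hold at the start of round $t=0$:

- The states $t-n,\dots,t-1$ have error greater than $1$, and the states $t,\dots,t+n-1$ have error $0$.
- State $t+n-j$ holds action $j-1$, for $1\le j\le n$.
- State $t-j$ holds action $0$, for $2\le j\le n$.

We check that round $t$ carries these statements to $t+1$. Let $1\le j\le n-1$. At state $t+n-j$, the action held leads to $t-1$, so its $Q$-value is below $-j\gamma$. Action $j$ leads to $t$ and has $Q$-value exactly $-j\gamma$, so it is adopted. At state $t-j$, action $0$ has $Q$-value $0$ and is strictly best, so it is adopted or kept.

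In part 3, state $t+n\equiv t-n$ uses action $0$, reads state $t$, and receives error $0$. State $t$ then uses action $n-1$, reads state $t-1$, and receives an error greater than $n\gamma\ge1$. The three statements now hold for $t+1$. Every state therefore has error $0$ infinitely often and error greater than $1$ infinitely often. Q.E.D.
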